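# Sharp Moment Alignment: Optimal Transfer Bounds from Derivative Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Many domain generalization (DG) methods match derivatives of the loss across training domains. The moment alignment theorem of Chen et al. (2025) supports them by bounding the transfer measure with the mismatch of the first $N$ derivatives. Its remainder, however, is only asymptotic in the radius of the hypothesis set. We determine the optimal form of this theorem for cross-entropy heads, at every radius and without strong convexity. If the logits move by a spread of at most $R$, the remainder can be replaced by $\Phi_N(R)=\int_0^R\tanh^N(t/4)\,dt$, doubled for even $N$, in any dimension and for any number of classes. Exactly aligned domains can have transfer measure arbitrarily close to $\frac58\Phi_N(R)$ or larger. With optimized weights, our bound equals the worst-case transfer measure for every prescribed positive mismatch. For two classes, exact alignment converges faster, and its optimal exponential rate is $R/\sqrt{R^2+4\pi^2}$.

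**Table 1:** Transfer bounds from derivative matching.

| | Hemati et al. (2023) | Chen et al. (2025) | **This paper** |
|---|---|---|---|
| Loss | strongly convex | strongly convex | cross-entropy |
| Order | 2 | any $N$ | any $N$ |
| Remainder | asymptotic | asymptotic | **explicit** |
| Shown to vanish at fixed radius as $N\to\infty$ | – | No | **Yes** |
| Matching lower bound | No | No | **Yes** |

## 1 Introduction

A classifier trained in a few environments is often deployed in another. Domain generalization asks which properties of the training domains make such a transfer safe. Invariant Risk Minimization (IRM) requires a common optimal classifier head (Arjovsky et al., 2019). Gradient and Hessian matching require the losses to have the same local shape around that head (Hemati et al., 2023).

Chen et al. (2025) unified these approaches through the transfer measure of Zhang et al. (2021). Their theorem bounds it by the differences of the first $N$ derivatives plus $o(\delta^{N/2})$, where $\sqrt\delta$ bounds the radius of the hypothesis set. This gives no numerical guarantee for a given set. It also leaves open whether matching more derivatives helps on that set, since the Taylor series of the cross-entropy has a finite radius of convergence.

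We settle both questions for linear softmax heads, the model to which their algorithm applies. Related work is discussed in Appendix D. The contributions are:

- *Bounds at every radius:* Theorems 1 and 2 replace the asymptotic remainder by an explicit term that decays geometrically in $N$, without increasing the Taylor weights.
- *Optimality:* Theorem 3 identifies the best bound for prescribed derivative mismatch. Theorem 4 gives the exact asymptotics under exact alignment.
- *The two-class rate:* Theorem 5 shows that mixed derivatives give a faster rate in binary classification, and determines this rate.

## 2 Preliminaries

A domain $\mu$ is a distribution of features $x$ in a bounded set $\mathcal X\subset\mathbb R^d$ and labels $y\in[C]$. The loss of a head $\theta\in\mathbb R^{C\times d}$ is
$$\mathcal L_\mu(\theta)=\mathbb E_\mu\,\ell(\theta;x,y)+\rho(\theta),\qquad \ell(\theta;x,y)=\log\sum_ce^{(\theta x)_c}-(\theta x)_y .$$
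The penalty $\rho$ is smooth, convex and shared by all domains, and it may be zero. We write $\operatorname{osc}$ for the supremum minus the infimum of a function or vector.

### 2.1 Transfer Measures

**Definition 1 (transfer measure; Zhang et al., 2021).** For a set $\Gamma$ of heads, let $\mathcal E_\mu=\mathcal L_\mu-\inf_\Gamma\mathcal L_\mu$ and
$$\mathrm T_\Gamma(\mathcal S\|\mathcal T)=\sup_{\theta\in\Gamma}\big(\mathcal E_{\mathcal T}(\theta)-\mathcal E_{\mathcal S}(\theta)\big).$$

Fix $\theta^*\in\Gamma$ and sources $\mu_1,\dots,\mu_K$, and put $D^{ij}_n=\nabla^n(\mathcal L_{\mu_j}-\mathcal L_{\mu_i})(\theta^*)$. For an $n$-tensor $D$, let $D[u^n]=D[u,\dots,u]$ and $\|D\|=\sup_{\|u\|_F\le1}|D[u^n]|$. Then $\|D\|\le\|D\|_F$.

### 2.2 Asymptotic Moment Alignment

**Assumption 1 (IRM).** The head $\theta^*$ minimizes every $\mathcal L_{\mu_i}$ over $\mathbb R^{C\times d}$.

Chen et al. (2025) take $\nu$-strongly convex losses, a target in the convex hull of the sources, and
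$$\Gamma=\{\theta:\max_i(\mathcal L_{\mu_i}(\theta)-\mathcal L_{\mu_i}(\theta^*))\le\delta_{\mathcal S}\},\qquad\delta=2\delta_{\mathcal S}/\nu .$$
This set lies within distance $\sqrt\delta$ of $\theta^*$. Under IRM their bound, in the form reached in their proof, is
$$\mathrm T_\Gamma(\mathcal S\|\mathcal T)\le\max_{i\ne j}\sum_{n=2}^N\frac{\delta^{n/2}}{n!}\|D_n^{ij}\|_F+o(\delta^{N/2}).\tag{1}$$
Their version without IRM also contains a gradient term and per-domain optimality gaps.

A useful uniform remainder requires more structure than strong convexity. The losses $\nu\theta^2/2$ and $\nu\theta^2/2+c\theta^{2N}$ agree to order $N$ at zero. Yet as $c\to\infty$ their transfer measure tends to the trivial bound $\delta_{\mathcal S}$. This is why we fix the loss.

### 2.3 Radii and Mixtures

**Assumption 2 (radii).** The numbers $r,R>0$ satisfy $\|\theta-\theta^*\|_F\le r$ and $\operatorname{osc}((\theta-\theta^*)x)\le R$ for all $\theta\in\Gamma$ and $x\in\mathcal X$.

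If $\|x\|_2\le B$ on $\mathcal X$, one may take $R=\sqrt2Br$. In the setting of (1), one may take $r=\sqrt\delta$.

**Assumption 3 (mixtures).** We have $\mathcal S=\sum_iv_i\mu_i$ and $\mathcal T=\sum_iw_i\mu_i$ for probability vectors $v,w$. Put $\tau=\frac12\|v-w\|_1\le1$.

For the usual training objective, $v$ is uniform and $\tau\le1-1/K$. Chen et al. (2025) instead take $\mathcal S$ to be a minimax center, and pass to pairs of sources with a factor $1/2$. We do not use that step, because the factor fails for mixtures when $K\ge3$. Indeed, the losses $\|\theta\|^2+\theta_i^2$ on the unit ball of $\mathbb R^K$ have pairwise transfer measure $1$, while $\mathrm T_\Gamma(\mathcal S\|\mu_j)=1-v_j$.

## 3 Theory of Sharp Moment Alignment

We reduce the remainder to a scalar approximation problem, solve that problem, and then bound the transfer measure with and without IRM. Throughout, $N\ge1$. Propositions, theorems and corollaries are proved in Appendices A, B and C.

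### 3.1 Reduction to One Variable

Let $f(t,p)=\log(1-p+pe^t)$ and $\kappa_n(p)=\partial_t^nf(0,p)$. These Bernoulli cumulants satisfy $\kappa_1=p$ and $\kappa_{n+1}=p(1-p)\kappa_n'$. Hence $\kappa_n$ has degree exactly $n$, and for $n\ge2$ it vanishes at $0$ and $1$.

**Definition 2 (remainder).** For weights $\lambda\in\mathbb R^N$ with $\lambda_1=1$, let
$$e_\lambda(p)=f(R,p)-\sum_{n=1}^N\lambda_n\frac{R^n}{n!}\kappa_n(p),\qquad\operatorname{Rem}(\lambda)=\operatorname*{osc}_{p\in[0,1]}e_\lambda(p).$$

The next representation shows that this quantity controls any number of classes. It belongs to the theory of hyperbolically completely monotone functions (Bondesson, 1992). We claim no novelty for it and include a direct proof.

**Proposition 1 (Bernoulli mixture).** If $Z$ takes finitely many values in $[0,1]$, there is a probability measure $m$ on $[0,1]$ with $\log\mathbb Ee^{tZ}=\int f(t,p)\,dm(p)$ for all real $t$.

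### 3.2 Bounding the Remainder

Bound (1) uses the Taylor weights $\lambda_n=1$. For $R>\pi$ their remainder is unbounded in $N$, because $f(\cdot,\frac12)$ is singular at $\pm i\pi$. Smaller weights remove this obstruction. Put
$$q=\tanh\frac R4,\qquad\Phi_N(R)=\int_0^R\tanh^N\frac t4\,dt\le\min\Big\{Rq^N,\ \frac{R^{N+1}}{(N+1)4^N}\Big\}.$$
Let $\gamma_N=1$ for odd $N$ and $\gamma_N=2$ for even $N$.

**Proposition 2 (explicit weights).** Write $(4\operatorname{artanh}s)^n=\sum_ka_{n,k}s^k$. Set $\lambda_1^\circ=1$ and
$$\lambda^\circ_n=R^{-n}\Big(\sum_{k=n}^{N-1}a_{n,k}q^k+Na_{n,N}\int_0^q\frac{s^{N-1}}{1-s^2}\,ds\Big),\qquad2\le n\le N.\tag{2}$$
Then $0\le\lambda_n^\circ\le1$ and $\operatorname{Rem}(\lambda^\circ)\le\gamma_N\Phi_N(R)$.

**Proposition 3 (best remainder).** Let $E_N$ be the error of best uniform approximation of $f(R,\cdot)$ on $[0,1]$ by polynomials of degree at most $N$.

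(a) $2E_N\ge\max\big\{\frac58,\ 1-\frac{\sinh^2(R/2)}{2N^2}\big\}\,\Phi_N(R)$.

(b) For odd $N$, $\min_\lambda\operatorname{Rem}(\lambda)=2E_N$. For even $N$, $\min_\lambda\operatorname{Rem}(\lambda)\le\sec^{2N+2}\big(\frac\pi{2N}\big)\Phi_N(R)$.

### 3.3 Moment Alignment under the IRM Assumption

**Theorem 1 (sharp moment alignment under IRM).** Under Assumptions 1–3, every weight vector $\lambda$ satisfies
$$\mathrm T_\Gamma(\mathcal S\|\mathcal T)\le\tau\Big(\max_{i\ne j}\sum_{n=2}^N|\lambda_n|\frac{r^n}{n!}\|D^{ij}_n\|+\operatorname{Rem}(\lambda)\Big).\tag{3}$$
In particular,
$$\mathrm T_\Gamma(\mathcal S\|\mathcal T)\le\tau\Big(\max_{i\ne j}\sum_{n=2}^N\frac{r^n}{n!}\|D^{ij}_n\|+\gamma_N\Phi_N(R)\Big).\tag{4}$$

With $r=\sqrt\delta$ and $R=B\sqrt{2\delta}$, the last term is $O(\delta^{(N+1)/2})$, so (4) implies (1) in our setting. For every fixed $\delta$, this term also tends to zero geometrically in $N$. It does not depend on $d$, $C$ or $\theta^*$.

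**Corollary 1 (Hessian alignment).** Under Assumptions 1–3, with $\mathbf H_i=\nabla^2\mathcal L_{\mu_i}(\theta^*)$,
$$\mathrm T_\Gamma(\mathcal S\|\mathcal T)\le\tau\Big(\frac{16r^2\log\cosh(R/4)}{R^2}\max_{i\ne j}\|\mathbf H_j-\mathbf H_i\|_2+2R-8\tanh\frac R4\Big).$$

### 3.4 Moment Alignment without the IRM Assumption

Now $\theta^*$ is any point of $\Gamma$. Let $G=\mathcal E_{\mathcal T}(\theta^*)-\mathcal E_{\mathcal S}(\theta^*)$ be the difference of the optimality gaps.

**Theorem 2 (sharp moment alignment).** Let Assumption 2 hold, and let $\lambda$ be a weight vector.

(a) For arbitrary domains $\mathcal S,\mathcal T$ and $D_n=\nabla^n(\mathcal L_{\mathcal T}-\mathcal L_{\mathcal S})(\theta^*)$,
$$\Big|\mathrm T_\Gamma(\mathcal S\|\mathcal T)-G-\sup_{\theta\in\Gamma}\sum_{n=1}^N\frac{\lambda_n}{n!}D_n[(\theta-\theta^*)^n]\Big|\le\operatorname{Rem}(\lambda).$$

(b) Under Assumption 3, $\mathrm T_\Gamma(\mathcal S\|\mathcal T)\le G+U\le2U$, where
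$$U=\tau\Big(\max_{i\ne j}\sum_{n=1}^N|\lambda_n|\frac{r^n}{n!}\|D^{ij}_n\|+\operatorname{Rem}(\lambda)\Big).$$

Part (a) is two-sided: $G$ and the first $N$ derivative differences determine the transfer measure to within $\gamma_N\Phi_N(R)$. The bound $2U$ needs no per-domain minimizers.

## 4 Moment Alignment: Matching Lower Bounds

### 4.1 Approximate Alignment

The family (3) contains the best bound that can be stated in terms of the feature bound, the radius and positive tolerances on the mismatch.

**Theorem 3 (optimal bound).** Fix $B,r>0$ and $\epsilon_2,\dots,\epsilon_N>0$, and let $R=\sqrt2Br$. Consider all IRM instances with two sources, $\|x\|_2\le B$, $\Gamma$ within distance $r$ of $\theta^*$, and $\frac{r^n}{n!}\|D_n^{12}\|_F\le\epsilon_n$ for $2\le n\le N$. Over these instances,
$$\sup\mathrm T_\Gamma(\mu_1\|\mu_2)=\min_\lambda\Big\{\sum_{n=2}^N|\lambda_n|\epsilon_n+\operatorname{Rem}(\lambda)\Big\}.$$
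The supremum is already approached with $C=d=2$.

### 4.2 Exact Alignment

Let $M_N(R,C)$ be the supremum of $\mathrm T_\Gamma(\mu_1\|\mu_2)$ over $C$-class instances that satisfy Assumptions 1 and 2, with any $d$ and $r$, and have $D_n^{12}=0$ for $1\le n\le N$. Put $M_N(R)=\sup_CM_N(R,C)$.

**Theorem 4 (exact alignment).** For all $N\ge1$ and $R>0$,
$$\tfrac58\Phi_N(R)\le M_N(R)\le\gamma_N\Phi_N(R).$$
For odd $N$, $M_N(R)=2E_N$. For fixed $R$ and $N\to\infty$,
$$M_N(R)\sim\frac{2\sinh(R/2)}N\tanh^N\frac R4 .$$

All lower bounds in this paper persist when the losses must be strongly convex and $\Gamma$ must be the sublevel set of Section 2.2. Remark 1 in Appendix B shows this with a quadratic penalty centered at $\theta^*$.

## 5 Two-Class Moment Alignment

Theorems 1 and 2 use derivatives only along the segment from $\theta^*$ to $\theta$. With two classes one can do better by following a curve that first scales $\theta^*$ down and then restores it. This brings mixed derivatives into play.

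**Theorem 5 (two classes).** Let $C=2$, $q_2=R/\sqrt{R^2+4\pi^2}$ and $\tilde r=r+R^2\|\theta^*\|_F/\pi^2$.

(a) Under Assumptions 2 and 3, $\mathrm T_\Gamma(\mathcal S\|\mathcal T)\le G+U_2\le2U_2$, where
$$U_2=\tau\Big(\max_{i\ne j}\sum_{n=1}^N\frac{\tilde r^n}{n!}\|D_n^{ij}\|_F+\frac{16\,q_2^{N+1}}{1-q_2}\Big).$$

(b) For every $R>0$ there is $c_R>0$ such that, for all sufficiently large $N$,
$$c_RN^{-9}q_2^N\le M_N(R,2)\le\frac{16\,q_2^{N+1}}{1-q_2}.$$

Since $q_2=\tanh(\operatorname{arsinh}\frac R{2\pi})<\tanh\frac R4$, this rate is strictly faster. It does not conflict with Theorem 3, whose examples have $\|\theta^*\|_F\to\infty$ and need not be exactly aligned.

**Corollary 2 (order of alignment).** Fix $R$. As $\varepsilon\to0$, the least order of exact alignment that guarantees transfer measure at most $\varepsilon$ under IRM is asymptotic to
$$\frac{\log(1/\varepsilon)}{\log\coth(R/4)}\ \text{ for unrestricted }C,\qquad\frac{2\log(1/\varepsilon)}{\log(1+4\pi^2/R^2)}\ \text{ for }C=2 .$$

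For large $R$, the coefficients of $\log(1/\varepsilon)$ grow like $e^{R/2}/2$ and $R^2/(2\pi^2)$, respectively.

## 6 Limitations and Future Directions

The results concern population cross-entropy losses with bounded features, whereas (1) is stated for all smooth strongly convex losses. Bounds that use only the sources still require a mixture target. When alignment is inexact, the derivative sum in (3) can grow with $N$, so the weights should then be optimized. The exact rate of $M_N(R,C)$ for fixed $C\ge3$ remains open, as does the polynomial factor for $C=2$.

## 7 Conclusions

For softmax heads, moment alignment controls the transfer measure on every bounded hypothesis set. The optimal remainder decays at rate $\tanh(R/4)$ in general, and at rate $R/\sqrt{R^2+4\pi^2}$ for exactly aligned binary problems.

## A Proof of Propositions

### Proof of Proposition 1

First suppose $0<Z<1$, with smallest value $z_-$ and largest value $z_+$. Let $M(\zeta)=\mathbb Ee^{\zeta Z}$. There is $c>0$ such that, for real $s$ and $|y|\le\pi$,
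$$\Re\big(e^{-iy/2}M(s+iy)\big)=\mathbb E\big[e^{sZ}\cos(y(Z-\tfrac12))\big]\ge c\,\mathbb Ee^{sZ}.$$
So $k=M'/M$ is holomorphic and bounded on this closed strip. It tends uniformly to $z_\pm$ as $s\to\pm\infty$. With $Z'$ an independent copy of $Z$, symmetrization gives
$$\Im k(s+i\pi)=\frac{\mathbb E\big[e^{s(Z+Z')}(Z-Z')\sin\pi(Z-Z')\big]}{2|M(s+i\pi)|^2}\ge0.$$

For real $t$, integrate $k(\zeta)e^t/(e^\zeta-e^t)$ around $[-S,S]+i[-\pi,\pi]$. The only residue is $k(t)$. As $S\to\infty$, the right side contributes $0$ and the left side contributes $2\pi iz_-$. Hence
$$k(t)=z_-+\frac1\pi\int_{\mathbb R}\Im k(s+i\pi)\frac{e^t}{e^s+e^t}\,ds .$$
Letting $t\to\infty$ shows that the measure $\pi^{-1}\Im k(s+i\pi)\,ds$ has mass $z_+-z_-$. Push it forward by $p=1/(1+e^s)$, and add masses $z_-$ at $p=1$ and $1-z_+$ at $p=0$. The result is a probability measure $m$ with $k(t)=\int\partial_tf(t,p)\,dm(p)$. Integrating from $0$ to $t$ proves the claim.

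For general $Z$, apply this to $\eta+(1-2\eta)Z$ and take a weakly convergent subsequence as $\eta\downarrow0$. ∎

### Proof of Proposition 2

Substitute $s=\tanh(t/4)$ and $p=\sin^2(\phi/2)$ with $\phi\in[0,\pi]$. Then
$$f(t,p)=\log\frac{1-2s\cos\phi+s^2}{(1-s)^2}=2\sum_{k\ge1}\frac{s^k}k(1-\cos k\phi).\tag{5}$$
Comparing coefficients of $s^k$ with $f=\sum_n\kappa_nt^n/n!$ gives
$$2(1-\cos k\phi)=k\sum_{n=1}^ka_{n,k}\frac{\kappa_n(p)}{n!}.\tag{6}$$
Put $g_s=\sum_{k\ge1}s^{k-1}\cos k\phi$ and $b_s(\zeta)=\zeta^N\frac{\zeta-s}{1-s\zeta}$, so that $|b_s|=1$ on the unit circle. Summing the geometric tail gives
$$g_s=\sum_{k=1}^{N-1}s^{k-1}\cos k\phi+\frac{s^{N-1}}{1-s^2}\cos N\phi+\frac{s^N}{1-s^2}\Re b_s(e^{i\phi}).\tag{7}$$

*The remainder.* By (5), $f(R,\cdot)=\text{const}-2\int_0^qg_s\,ds$. Let $m_k=q^k/k$ for $k<N$, let $m_N=\int_0^q\frac{s^{N-1}}{1-s^2}ds$, and put $P=2\sum_{k=1}^Nm_k(1-\cos k\phi)$. By (7), the error $e=f(R,\cdot)-P$ satisfies
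$$\operatorname{osc}e\le4\int_0^q\frac{s^N}{1-s^2}\,ds=\Phi_N(R).$$
By (6), $P=\sum_{n=1}^N\hat\lambda_nR^n\kappa_n/n!$, where $\hat\lambda_n$ is the right side of (2), now including $n=1$.

For odd $N$ we have $R\hat\lambda_1=4\sum_{k\text{ odd}}q^k/k=R$, so $e=e_{\lambda^\circ}$. For even $N$ we have $e(0)=0$ and $e(1)=R(1-\hat\lambda_1)$. Hence $e_{\lambda^\circ}(p)=e(p)-p\,e(1)$, whose oscillation is at most $2\operatorname{osc}e$.

*The weights.* All $a_{n,k}$ are nonnegative. The identity
$$\sum_kka_{n,k}s^{k-1}=\frac{4n(4\operatorname{artanh}s)^{n-1}}{1-s^2}$$
shows that $ka_{n,k}\le(k+2)a_{n,k+2}$. Since $m_N=\sum_{j\ge0}q^{N+2j}/(N+2j)$, we get $Na_{n,N}m_N\le\sum_{k\ge N}a_{n,k}q^k$. Thus $0\le R^n\hat\lambda_n\le(4\operatorname{artanh}q)^n=R^n$. ∎

### Proof of Proposition 3

**(a)** Fix $c\in(0,1)$. As $\phi$ runs over $[0,\pi]$, the argument of $b_c(e^{i\phi})$ increases from $0$ to $(N+1)\pi$. Let $\phi_j$ be the point where it equals $j\pi$, and let $x_j=\cos\phi_j$ for $0\le j\le N+1$.

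Let $\Lambda$ be the divided difference in $x=\cos\phi=1-2p$ at these nodes, scaled so that its absolute weights sum to one. Its weights have signs $(-1)^j$, and it annihilates polynomials of degree at most $N$. Therefore $E_N\ge|\Lambda f(R,\cdot)|$, and (7) gives $\Lambda g_c=c^N/(1-c^2)$.

To compute $\Lambda g_s$, write
$$g_s=-\frac1{2s}+\frac{1-s^2}{4s^2}\cdot\frac1{y-x},\qquad y=\frac{s+s^{-1}}2 .$$
The divided difference of $1/(y-x)$ is $1/\prod_j(y-x_j)$. The polynomial $W(s)=(1-cs)^2-s^{2N}(s-c)^2$ has $W(0)=1$, and its $2N+2$ zeros are the points $e^{\pm i\phi_j}$. Hence $\prod_j(y-x_j)=(2s)^{-N-2}(1-s^2)W(s)$, and $\Lambda g_s$ is a constant multiple of $s^N/W(s)$. Setting $s=c$ shows that the constant is $1-c^2$.

Substituting $s=\tanh\xi$ and $c=\tanh\xi_0$, we obtain
$$2E_N\ge4\int_0^q\frac{(1-c^2)s^N}{W(s)}\,ds=4\int_0^{R/4}\frac{H(\xi)\,d\xi}{1+(1-H(\xi)^2)\sinh^2(\xi-\xi_0)},\tag{8}$$
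where $H=\tanh^N$. Note that $\Phi_N(R)=4\int_0^{R/4}H$.

On $[0,\xi_0]$, the integrand is at least $H\operatorname{sech}^2(\xi_0-\xi)\ge H\,(1-(\xi_0-\xi)^2)$. On this interval $H\le\beta H'$, with $\beta=\sinh(2\xi_0)/(2N)$. Two integrations by parts give $\int_0^{\xi_0}(\xi_0-\xi)^2H\le2\beta^2\int_0^{\xi_0}H$. So this interval contributes at least $(1-2\beta^2)\int_0^{\xi_0}H$ to the integral.

The choice $\xi_0=R/4$ proves the second bound in (a). It also proves the first if $\sinh(R/2)\le5N/6$, because $47/72>5/8$. Otherwise choose $\xi_0<R/4$ with $\sinh2\xi_0=5N/6$, so that $1-2\beta^2=47/72$. For $\xi\ge\xi_0$,
$$(1-H^2)\sinh^2(\xi-\xi_0)\le N\frac{\sinh^2(\xi-\xi_0)}{\cosh^2\xi}\le Ne^{-2\xi_0}\le\frac35 .$$
So the integrand in (8) is at least $\frac58H$ there.

**(b)** For continuous $g$ on $[0,1]$, let $|g|_*$ be the minimum of $\operatorname{osc}(g-P)$ over polynomials $P$ of degree at most $N$ with $(g-P)(0)=(g-P)(1)$. This is a seminorm, and $|g|_*\le2\operatorname{osc}g$. The cumulants $\kappa_2,\dots,\kappa_N$ span the polynomials of degree at most $N$ that vanish at $0$ and $1$. Hence $\min_\lambda\operatorname{Rem}(\lambda)=|f(R,\cdot)|_*\ge2E_N$.

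Let $N$ be odd, and let $e$ be the error of the best uniform approximation. By Chebyshev's alternation theorem, $e$ takes the values $\pm E_N$ alternately at $N+2$ points. Since $e^{(N+1)}=\partial_p^{N+1}f(R,\cdot)$ never vanishes, $e'$ has at most $N$ zeros. So the points include $0$ and $1$. As $N+1$ is even, $e(0)=e(1)$, and $|f(R,\cdot)|_*=2E_N$.

Let $N$ be even and $t>0$. By (5) and (7), $\partial_tf(t,\cdot)$ equals a polynomial of degree at most $N$ minus $\frac12s^N\Re b_s(e^{i\phi})$. For $L\ge1$, define $t'$, $s'$ and $\phi_L\in(0,\pi]$ by
$$e^{t'}=1+L(e^t-1),\qquad s'=\tanh(t'/4),\qquad\sin^2(\phi_L/2)=1/L .$$
Then $t\le t'\le Lt$, $s'\le Ls$, and $\partial_tf(t,p)=Le^{t-t'}(\partial_tf)(t',p/L)$.

At $L=1$, the argument of $b_{s'}(e^{i\phi_L})$ is $(N+1)\pi$. At $L=\sec^2\frac\pi{2N}$ we have $\phi_L=\pi-\pi/N$, so the argument is at most $N\phi_L+\pi=N\pi$. Choose an intermediate $L$ at which it equals $N\pi$. Then $\Re b_{s'}=1$ at the angles corresponding to both $p=0$ and $p=1$, and
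$$|\partial_tf(t,\cdot)|_*\le Ls'^N\le\sec^{2N+2}\Big(\frac\pi{2N}\Big)\tanh^N\frac t4 .$$
Integrating over $t\in[0,R]$ finishes the proof. ∎

## B Proof of Theorems

Put $\Delta=\mathcal L_{\mathcal T}-\mathcal L_{\mathcal S}$, in which the penalty cancels. Definition 1 gives
$$\mathrm T_\Gamma(\mathcal S\|\mathcal T)=G+\sup_\Gamma\big(\Delta-\Delta(\theta^*)\big),\qquad G\le\sup_\Gamma\big(\Delta(\theta^*)-\Delta\big).\tag{9}$$
The inequality follows from $\mathcal E_\mu(\theta^*)=\sup_\Gamma(\mathcal L_\mu(\theta^*)-\mathcal L_\mu)$. Under Assumption 3 the case $\tau=0$ is trivial, and otherwise
$$\mathcal T-\mathcal S=\tau\sum_{i\ne j}\omega_{ij}(\mu_j-\mu_i),\qquad\omega_{ij}=\frac{(v_i-w_i)_+(w_j-v_j)_+}{\tau^2},\qquad\sum_{i\ne j}\omega_{ij}=1.\tag{10}$$
So a bound on $|\Delta(\theta)-\Delta(\theta^*)|$ for all pairs of sources holds for $\mathcal S,\mathcal T$ with a factor $\tau$. Derivatives commute with expectations because $\mathcal X$ is bounded.

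### Proof of Theorems 1 and 2

Fix $\theta=\theta^*+u\in\Gamma$ and an example $(x,y)$. Let $b=ux$, draw a class $J$ from $\operatorname{softmax}(\theta^*x)$, and put $Z=(b_J-\min_cb_c)/R\in[0,1]$. Proposition 1 gives
$$\ell(\theta^*+tu)-\ell(\theta^*)=\log\mathbb Ee^{tRZ}+t(\min_cb_c-b_y)=\int f(tR,p)\,dm(p)+t(\min_cb_c-b_y).$$
Apply the functional $g\mapsto g(1)-\sum_{n=1}^N\lambda_ng^{(n)}(0)/n!$. It annihilates the linear term because $\lambda_1=1$. Hence
$$\ell(\theta)-\ell(\theta^*)-\sum_{n=1}^N\frac{\lambda_n}{n!}\nabla^n\ell(\theta^*)[u^n]=\int e_\lambda\,dm\in[\min e_\lambda,\max e_\lambda].$$
This interval does not depend on $(x,y)$. Subtracting the expectations under two domains gives
$$\Big|\Delta(\theta)-\Delta(\theta^*)-\sum_{n=1}^N\frac{\lambda_n}{n!}D_n[u^n]\Big|\le\operatorname{Rem}(\lambda).$$
With (9) this proves Theorem 2(a), and with (10) it proves Theorem 2(b). Under IRM, $G=0$ and $D_1^{ij}=0$, which gives (3). Proposition 2 then gives (4). ∎

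The lower bounds use a standard duality.

**Lemma 1.** Let $F,g_1,\dots,g_k$ be bounded real functions on a set, and let $\epsilon_j\ge0$. Let $\sigma=\sigma_2-\sigma_1$ range over differences of finitely supported probability measures. Then
$$\sup\Big\{\int F\,d\sigma:\Big|\int g_j\,d\sigma\Big|\le\epsilon_j\ \forall j\Big\}=\min_{c\in\mathbb R^k}\Big\{\sum_j|c_j|\epsilon_j+\operatorname{osc}\Big(F-\sum_jc_jg_j\Big)\Big\}.$$

*Proof.* The inequality "$\le$" is immediate. Let $V(m)$ be the supremum under the constraints $|\int g_j\,d\sigma-m_j|\le\epsilon_j$. This function is concave, and it is finite exactly on a convex set symmetric about $0$. A concave function has a supergradient at every relative interior point of its domain (Rockafellar, 1970, Theorem 23.4). So $V(m)\le V(0)+c\cdot m$ for some $c$.

Given any $\sigma$, take $m_j=\int g_j\,d\sigma-\epsilon_j\operatorname{sign}c_j$. This yields $\int(F-\sum c_jg_j)\,d\sigma+\sum|c_j|\epsilon_j\le V(0)$. Now take the supremum over $\sigma$. ∎

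For $C=2$, put $h(z)=\log(1+e^z)$ and call $z=(\theta x)_1-(\theta x)_2$ the margin. Then
$$\ell=h(z)-\mathbf 1[y=1]\,z,\qquad\nabla^n\ell=h^{(n)}(z)\big((1,-1)^\top x^\top\big)^{\otimes n}\quad(n\ge2).\tag{11}$$
If $p=h'(a)$, then $f(t,p)=h(a+t)-h(a)$ and $\kappa_n(p)=h^{(n)}(a)$. The constructions below use $\rho=0$.

### Proof of Theorem 3

The upper bound is (3). For the lower bound, fix $0<t<1$. Apply Lemma 1 on $(0,1)$ with $F=f(R,p)-Rp$, with $g_n=R^n\kappa_n/n!$, and with tolerances $t\epsilon_n$. The resulting value is at least $t$ times the claimed minimum.

Take any feasible $\sigma_1,\sigma_2$ and a small $\eta>0$. In domain $\mu_i$, draw $p\sim\sigma_i$, let $y=1$ with probability $p$, and put $a=\log\frac p{1-p}$. Set
$$x=\big(\eta a,\sqrt{B^2-\eta^2a^2}\big),\qquad\theta^*=\begin{pmatrix}1/\eta&0\\0&0\end{pmatrix},\qquad u=\frac r{\sqrt2}\begin{pmatrix}0&1\\0&-1\end{pmatrix}.$$
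Let $\Gamma$ be the ball of radius $r$ about $\theta^*$. The margin of $\theta^*$ is $a$, so the labels follow the model at $\theta^*$ and IRM holds.

As $\eta\to0$, (11) gives $\frac{r^n}{n!}\|D_n^{12}\|_F\to|\int g_n\,d\sigma|<\epsilon_n$. So the instance is admissible for small $\eta$. The margin of $u$ tends to $R$, and therefore
$$\mathrm T_\Gamma(\mu_1\|\mu_2)\ge\Delta(\theta^*+u)-\Delta(\theta^*)\longrightarrow\int F\,d\sigma .$$
Take the supremum over $\sigma$ and let $t\to1$. ∎

### Proof of Theorem 4

Theorem 1 gives $M_N(R)\le\min_\lambda\operatorname{Rem}(\lambda)$. We show that $M_N(R)\ge2E_N$.

By Lemma 1, there are $\sigma_1,\sigma_2$ on $[0,1]$ with equal moments up to order $N$ and with $\int f(R,\cdot)\,d\sigma$ arbitrarily close to $2E_N$. Let $d=C$. In domain $\mu_i$, draw $p\sim\sigma_i$, then draw $x\in\{0,1\}^C$ with independent Bernoulli$(p)$ coordinates. Draw $y$ uniformly and independently. Take $\theta^*=0$ and $\Gamma=\{0,RI\}$, so that Assumption 2 holds.

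Both gradients vanish at $0$, so IRM holds. For $2\le n\le N$, each entry of $\nabla^n\ell(0;x,y)$ is a constant times a monomial of degree $n$ in $x$. The mean of such a monomial is $\int p^k\,d\sigma_i$ for some $k\le n$. Hence $D_n^{12}=0$.

Let $\bar x$ be the average coordinate of $x$. By the law of large numbers, as $C\to\infty$,
$$\mathcal E_{\mu_i}(RI)=\mathbb E\big[f(R,\bar x)-R\bar x\big]\longrightarrow\int\big(f(R,p)-Rp\big)\,d\sigma_i(p).$$
The first moments agree, so $M_N(R)\ge2E_N$. All claims now follow from Propositions 2 and 3, from $\sec^{2N+2}\frac\pi{2N}\to1$, and from
$$\Phi_N(R)=4\int_0^q\frac{s^N}{1-s^2}\,ds\sim\frac{4q^{N+1}}{N(1-q^2)}=\frac{2\sinh(R/2)}Nq^N.\qquad∎$$

### Proof of Theorem 5(a)

In this proof write $q=q_2$, so that $R=2\pi q/\sqrt{1-q^2}$. For $\theta^*+u\in\Gamma$, consider the curve
$$\xi(s)=\frac{2s(s-q)}{1-s^2}\,\theta^*+\frac{(1-q^2)s}{q(1-s^2)}\,u=\sum_{k\ge1}\xi_ks^k .$$
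It satisfies $\xi(q)=u$ and
$$\sum_k\|\xi_k\|_Fq^k\le\frac{4q^2}{1-q^2}\|\theta^*\|_F+r=\tilde r.\tag{12}$$

Fix an example. Let $a$ and $b$ be the margins of $\theta^*$ and $u$, so $|b|\le R$. For $|s|<1$, put $\zeta=\frac{1+s}{1-s}$, which has positive real part. The margin of $\theta^*+\xi(s)$ is $z=A\zeta+A'/\zeta$, where
$$A=\tfrac{1-q}2a+\beta,\qquad A'=\tfrac{1+q}2a-\beta,\qquad\beta=\frac{\pi\sqrt{1-q^2}\,b}{2R}.$$
By the Cauchy–Schwarz inequality,
$$-4AA'=\Big(-qa+\sqrt{1-q^2}\,\frac{\pi b}R\Big)^2-a^2\le\pi^2.\tag{13}$$

We claim that $\Psi(s)=e^{-A_+\zeta-A'_+/\zeta}(1+e^z)$ avoids $(-\infty,0]$ for $|s|<1$. Put $X=|A|\zeta$ and $Y=|A'|/\zeta$. If $AA'\ge0$, then $\Psi=1+e^{-X-Y}$ has positive real part.

If $AA'<0$, then $\Psi=e^{-X}+e^{-Y}$, and $X,Y$ have opposite arguments in $(-\frac\pi2,\frac\pi2)$. By symmetry assume $|X|\le|Y|$. Then (13) gives $|X|\le\pi/2$, so $\Re e^{-X}>0$. If $|X|=|Y|$, then $Y=\bar X$ and $\Psi>0$. Otherwise $|e^{X-Y}|<1$, and $\Psi=e^{-X}(1+e^{X-Y})$ is a product of two numbers with positive real part. This proves the claim.

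Thus $\log\Psi$ is holomorphic in the unit disc, with real Taylor coefficients and $|\Im\log\Psi|<\pi$. The Fourier sine formula on circles of radius tending to $1$ bounds each coefficient of order $k\ge1$ by $\int_0^{2\pi}|\sin k\phi|\,d\phi=4$.

Let $p=h'(a)$ and $\chi(t)=t_+-pt$. For real $s\in(-1,1)$, define
$$g(s)=\ell(\theta^*+\xi(s))-\ell(\theta^*)-\nabla\ell(\theta^*)[\xi(s)]=\log\Psi+\chi(A)\zeta+\chi(A')/\zeta+\text{const}.$$
The function $\chi$ is nonnegative and sublinear, so
$$\chi(A)+\chi(A')\le\chi(a)+|\beta|\le\frac{|a|}{1+e^{|a|}}+\frac\pi2<2 .$$
The nonconstant coefficients of $\zeta^{\pm1}$ have modulus $2$. Hence $g(s)=\sum_{k\ge1}g_ks^k$ with $|g_k|\le8$, for every example.

For a pair of sources,
$$\Delta(\theta^*+u)-\Delta(\theta^*)=D_1^{ij}[u]+\sum_kq^k\int g_k\,d(\mu_j-\mu_i).$$
The terms with $k>N$ total at most $16q^{N+1}/(1-q)$ in modulus. For $k\le N$, the integral is the coefficient of $s^k$ in $\sum_{n=2}^ND_n^{ij}[\xi(s)^n]/n!$, because $\xi(0)=0$. By (12), these terms total at most $\sum_{n=2}^N\tilde r^n\|D_n^{ij}\|_F/n!$. Now apply (9) and (10). ∎

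### Proof of Theorem 5(b)

The upper bound follows from (a), since $G=0$. For the lower bound, we isolate the nearest singularities of $h$ by Möbius inversion. Implied constants depend only on $R$, and $N\ge2$.

*Step 1: duality.* For a smooth function $g$ and real coefficients $c_{n,k}$, define
$$e[g](a,b)=g(a+b)-g(a)-bg'(a)-\sum_{n=2}^N\sum_{k=0}^nc_{n,k}\,g^{(n)}(a)\,a^{n-k}b^k .$$
Take $x=(a,b)\sim\sigma_i$ on $\Omega=\mathbb R\times[-R,R]$, with $\sigma_i$ finitely supported. Let $\theta^*$ and $u$ have margins $a$ and $b$, let $y=1$ with probability $h'(a)$, and set $\Gamma=\{\theta^*,\theta^*+u\}$.

IRM holds, and the excess loss of $\theta^*+u$ is the mean of $F=h(a+b)-h(a)-bh'(a)\in[0,R^2/8]$. By (11), exact alignment means that the bounded functions $h^{(n)}(a)a^{n-k}b^k$ have equal means under $\sigma_1$ and $\sigma_2$. Lemma 1 therefore supplies coefficients with
$$\epsilon:=\operatorname*{osc}_\Omega e[h]\le M_N(R,2),\qquad\epsilon\le R^2/8 .$$
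Since $e[h](0,0)=0$, we have $|e[h]|\le\epsilon$ on $\Omega$.

*Step 2: size of the coefficients.* On a fixed interval, Lagrange interpolation at equally spaced nodes bounds the coefficients of a polynomial of degree at most $N$ by $e^{O(N)}$ times its supremum norm. The double sum in $e[h]$ is bounded by $R^2/4$ on $\Omega$. So its coefficient of $b^k$, namely $P_k(a)=\sum_nc_{n,k}h^{(n)}(a)a^{n-k}$, is bounded by $e^{O(N)}$ on $\mathbb R$.

Let $J\ge N+1$ and $a\le-J$. From $h^{(n)}(a)=\sum_{j\ge1}(-1)^{j-1}j^{n-1}e^{ja}$ and $j^{n-1}\le2^{N(j-1)}$, we get $|e^{-a}h^{(n)}(a)-1|\le2^{N+1}e^{-J}$.

Let $Q(y)=\sum_nc_{n,k}(-Jy)^{n-k}$, and let $m$ be its largest coefficient in modulus. Comparing $Q(y)$ with $e^{Jy}P_k(-Jy)$ on $[1,2]$ gives
$$m\le e^{O(N)}\max_{[1,2]}|Q|\le e^{2J+O(N)}+e^{-J+O(N)}m ,$$
with constants independent of $J$. Taking $J$ to be a large multiple of $N$ yields $|c_{n,k}|\le e^{O(N)}$.

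The function $h$ is holomorphic for $|z|<\pi$. Cauchy's estimates now give $|e[h](a,b)|\le M$ for complex $|a|,|b|\le1$, where $M=e^{O(N\log N)}$.

*Step 3: decay under dilation.* Fix real $a$. Put $S=1+|a|+R$ and $k(s)=e[h](sa/S,sR/S)$. Then $k(0)=k'(0)=0$, $|k|\le M$ on the unit disc, and $|k|\le\epsilon$ on $[-S,S]$.

Let $k_L$ be the Taylor polynomial of $k$ of degree $L=N^2$, and put $\epsilon'=\epsilon+M2^{-L}$. On $[-\frac12,\frac12]$ we have $|k-k_L|\le4M2^{-L}s^2$, and hence $|k_L|\le\epsilon'$. Markov's inequality on this interval states that $\|P'\|_\infty\le2L^2\|P\|_\infty$ when $\deg P\le L$. Applying it twice gives $|k_L(s)|\le2L^4\epsilon's^2$. For $\frac12\le|s|\le S$ we have $|k(s)|\le4\epsilon s^2$. Thus $|k(s)|\le6N^8\epsilon's^2$ on $[-S,S]$, and
$$|e[h](a/j,R/j)|\le6N^8\epsilon'S^2/j^2\qquad(j\ge1).\tag{14}$$

*Step 4: Möbius inversion.* Let $\Theta(z)=\log(1+z^2/\pi^2)$. The product formula for $\cosh$ gives
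$$h(z)-\log2-z/2=\log\cosh(z/2)=\sum_{j\text{ odd}}\Theta(z/j).$$
With $\operatorname{mob}$ denoting the Möbius function, it follows that
$$\Theta(z)=\sum_{j\text{ odd}}\operatorname{mob}(j)\log\cosh\frac z{2j}.$$
The series, and the double series used in the inversion, converge absolutely and locally uniformly for $|\Im z|<\pi$. So we may differentiate termwise.

The operator $e[\cdot]$ is linear and annihilates affine functions. It also satisfies $e[g(\cdot/j)](a,b)=e[g](a/j,b/j)$. Summing (14) therefore gives
$$|e[\Theta](a,R)|=O\big(N^8\epsilon'(a^2+\pi^2)\big)\qquad(a\in\mathbb R).\tag{15}$$

*Step 5: one Fourier coefficient.* Put $a=\pi\tan(\phi/2)$ and $\zeta=e^{i\phi}$ for $|\phi|<\pi$. Then
$$\frac1{\pi-ia}=\frac{1+\zeta}{2\pi},\qquad\frac a{\pi-ia}=\frac{\zeta-1}{2i}.$$
For $n\ge1$, $\Theta^{(n)}(a)$ is the real part of a constant times $(\pi-ia)^{-n}$. So the derivative terms of $e[\Theta](a,R)$ form a trigonometric polynomial in $\phi$ of degree at most $N$. The remaining terms equal
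$$\Theta(a+R)-\Theta(a)=\text{const}+2\log|1-\omega\zeta|,\qquad\omega=\frac{iR}{2\pi-iR},\qquad|\omega|=q_2 .$$
Hence, for $k>N$, the $k$-th Fourier coefficient of $e[\Theta](a,R)$ is $-\omega^k/k$.

Multiply $e[\Theta](a,R)$ by $\pi^2/(a^2+\pi^2)=(2+\zeta+\zeta^{-1})/4$. By (15), the product is uniformly $O(N^8\epsilon')$. Its Fourier coefficient of order $N+2$ has modulus
$$\frac14\Big|\frac{\omega^{N+1}}{N+1}+\frac{2\omega^{N+2}}{N+2}+\frac{\omega^{N+3}}{N+3}\Big|\sim\frac{|1+\omega|^2q_2^{N+1}}{4N}.$$
So for large $N$, $\epsilon'$ is at least a positive constant times $N^{-9}q_2^N$. The difference $\epsilon'-\epsilon=2^{-N^2}e^{O(N\log N)}$ is negligible in comparison, and $M_N(R,2)\ge\epsilon$. ∎

**Remark 1 (strong convexity and sublevel sets).** Each lower bound above is witnessed by a single head $\theta^*+u$, and $\Delta$ does not depend on the penalty. Let $\Pi$ project onto the orthogonal complement of $u$. Fix $0<t<1$, and take
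$$\rho(\theta)=\frac\nu2\Big(\|\theta-\theta^*\|_F^2+k\|\Pi(\theta-\theta^*)\|_F^2\Big),\qquad\delta_{\mathcal S}=\frac\nu2t^2\|u\|_F^2 .$$
The losses are now $\nu$-strongly convex and still satisfy IRM. The sublevel set $\Gamma$ lies in the ellipsoid $\{\rho\le\delta_{\mathcal S}\}$, which does not depend on $\nu$. As $k\to\infty$, this ellipsoid shrinks to the segment $\theta^*+[-t,t]u$, so Assumption 2 holds for large $k$. For large $\nu$, $\Gamma$ contains $\theta^*+t^2u$. Letting $t\to1$ recovers the same lower bounds.

## C Proof of Corollaries

**Proof of Corollary 1.** For $N=2$ we have $a_{2,2}=16$, so (2) gives $\lambda_2^\circ=32R^{-2}\log\cosh(R/4)$. Also $\Phi_2(R)=R-4\tanh(R/4)$. Substitute these into (3) and use Proposition 2. ∎

**Proof of Corollary 2.** The sequences $M_N(R)$ and $M_N(R,2)$ are positive and nonincreasing. By Theorems 4 and 5, their $N$-th roots tend to $\tanh(R/4)$ and $q_2$. Taking logarithms gives the claim. ∎

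## D More Related Work

**Derivative matching.** The closest results are those of Chen et al. (2025) and their second-order predecessor, Hemati et al. (2023). Both expand the loss difference at $\theta^*$, which is also our starting point. Bach (2010) controls second-order expansions of the logistic loss at finite radius. Sao (2026) relates the Taylor radius of the cross-entropy to $\pi$ divided by the logit spread, in a study of step sizes.

**Feature moments.** Zellinger et al. (2020) derive adaptation bounds from finitely many moments under smoothness conditions on the distributions. Huggins et al. (2017) and Zhou et al. (2024) approximate the logistic loss by polynomials in the features, on a bounded range of logits. Our remainders involve only the change in the logits, and the matched statistics are the loss derivatives.

**Techniques.** Re-expanding a series through a conformal map is classical (see Bruno and Reitich, 1994). Barvinok (2016) uses such changes of variable for log-partition functions in zero-free regions. Identity (7) is Chebyshev's best approximation of a simple pole (see Achieser, 1956). Lemma 1 is the duality between approximation and moment matching used in minimax lower bounds (Lepski et al., 1999). The exchangeable features in Theorem 4 are a dual form of the symmetrization of Minsky and Papert (1969).
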